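# No-Regret Learning in Games with Heavy-Tailed Multiplicative Noise: Tight Bounds and a Gap Between Stability and Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In smooth, unconstrained, variationally stable games, players can achieve constant regret in self-play if the variance of their gradient noise is at most proportional to the squared gradient norm. We ask what remains of this guarantee when only the $p$-th moment of the relative error is bounded, with $1\le p\le 2$. We show that the dimension-free minimax regret over $T$ rounds is $\Theta(T^{2/p-1})$, so that a constant bound is impossible for every $p<2$. The lower bound applies to all algorithms that learn from gradient feedback, even randomized and centralized ones. It holds for two-player games with a unique equilibrium in dimension $O(\log T)$, and it loses only a factor $T^{O(1/d)}$ in large fixed dimension $d$. A mini-batched optimistic method, tuned to the horizon and the problem's parameters, attains it. With the same knowledge, players in *monotone* games can achieve polylogarithmic regret for every $p>1$.

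## 1 Introduction

The regret of an online learner compares its cumulative loss with that of a fixed action. Against arbitrary convex losses, the best guarantee over $T$ rounds is of order $\sqrt T$ [1]. Much more is possible when the losses come from a fixed game whose players all follow a prescribed rule. With exact feedback, the regret can then be logarithmic [2, 3] or even constant [4, 5].

Additive noise destroys this advantage. Hsieh, Antonakopoulos, Cevher and Mertikopoulos [6] showed that *multiplicative* noise does not. Their method OG+, an optimistic gradient scheme [3, 7] with separate extrapolation and update rates, has constant regret in smooth variationally stable games. They present this as a first measurement of how much uncertainty constant regret can tolerate.

Their noise model makes two demands: the error scales with the gradient, and its relative size has a bounded second moment. One might expect the second demand to be a technicality. A bound on any moment above the first lets a player estimate its gradient to within one percent, with high probability, from logarithmically many samples. This suggests the following question:

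> *Does multiplicative noise still allow constant regret when its tails are heavy?*

**Our contributions in the context of related work.** We keep the model of [6] and replace the second moment by a $p$-th moment.

1. We prove that every algorithm has regret $\Omega(T^{2/p-1})$ in some two-player variationally stable game. For each $p<2$, the regret is already polynomial in a fixed dimension that depends only on $p$.
2. We match this bound with a clipped, mini-batched version of OG+ that knows the horizon and the problem's parameters.
3. For monotone games and any $p>1$, we give an uncoupled method that uses the same knowledge and has polylogarithmic regret. The two classes of games enjoy the same guarantee in [6], but for $1<p<2$ they are polynomially far apart.
4. We prove corresponding bounds on the gradient norm along the trajectory. For $p=2$, they show that the stabilization rate in [6] is optimal in high dimension.

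Table 1 summarizes the regret bounds. To our knowledge, the minimax regret under heavy-tailed multiplicative noise had not been determined.

The lower bound hides a hard fixed-point problem, in the style of Hirsch, Papadimitriou and Vavasis [8], inside a variationally stable game. The terms that make the game stable are small enough for the noise to conceal. Appendix B discusses related work and the origin of the tools we use.

| Games | Moment | Dimension | Regret | Source |
|---|---|---|---|---|
| Variationally stable | $p=2$ | any | $O(1)$ | [6] |
| Variationally stable | $1\le p\le2$ | $4d$, $d\ge10$ | $\Omega(T^{2/p-1-96/d})$ | Theorem 1 |
| Variationally stable | $1\le p\le2$ | any | $O(T^{2/p-1})$ | Theorem 2 |
| Monotone | $1<p\le2$ | any | $\operatorname{polylog}T$ | Theorem 3 |

*Table 1. Worst-case expected regret in self-play, with the other parameters fixed.*

## 2 Problem Setup

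**Learning in games.** There are $N$ players. Player $i$ chooses $x^i\in\mathbb R^{d_i}$ and incurs a loss $\ell^i(\mathbf x)$, where $\mathbf x=(x^i,\mathbf x^{-i})$. We write $V^i=\nabla_{x^i}\ell^i$ and $V=(V^1,\dots,V^N)$. All norms are Euclidean.

**Assumption 1 (Convexity and smoothness).** Each $\ell^i$ is convex in $x^i$, and each $V^i$ is $L$-Lipschitz.

**Assumption 2 (Variational stability).** Every zero $\mathbf x_\star$ of $V$ satisfies $\langle V(\mathbf x),\mathbf x-\mathbf x_\star\rangle\ge0$ for all $\mathbf x$. At least one zero has norm at most $D$.

The zeros of $V$ are the Nash equilibria. The game is *monotone* if $\langle V(\mathbf x)-V(\mathbf x'),\mathbf x-\mathbf x'\rangle\ge0$ for all $\mathbf x,\mathbf x'$. We measure performance by

$$
\operatorname{Reg}^i_T(a^i)=\sum_{t=1}^T\big[\ell^i(\mathbf x_t)-\ell^i(a^i,\mathbf x_t^{-i})\big],
\qquad
\mathcal R_T=\max_i\sup_{\|a^i\|\le D}\mathbb E\operatorname{Reg}^i_T(a^i).
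$$

An expectation counts as $+\infty$ if its positive part is infinite.

**Feedback and noise.** In round $t$, player $i$ observes $g_t^i=V^i(\mathbf x_t)+\xi_t^i$. Let $\mathbb E_t$ denote expectation given the history and $\mathbf x_t$.

**Assumption 3 (Multiplicative noise of order $p$).** For some $p\in[1,2]$ and $\sigma>0$, and for all $i$ and $t$,

$$
\mathbb E_t\,\xi_t^i=0,\qquad \mathbb E_t\|\xi_t^i\|^p\le\sigma^p\|V^i(\mathbf x_t)\|^p .
$$

For $p=2$ this is the multiplicative model of [6]. Each player's noise is controlled by that player's *own* gradient.

**Algorithms.** In the lower bounds, an algorithm is any measurable rule that chooses $\mathbf x_t$ from a random seed and the past feedback of all players. It may know $N,L,D,\sigma,p,T$ and the dimensions, but it learns about the losses only through the feedback. In the upper bounds, each player uses these parameters and its own feedback alone.

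The letters $c$ and $C$ denote positive absolute constants. Subscripts indicate any further dependence.

## 3 Heavy tails: Masking, difficulties, and a test case

Heavy-tailed noise can conceal a small part of the gradient for the whole horizon. The following two-point oracle is our test case.

**Lemma 1 (Masking).** Let $U$ be a vector field, and let $\mathcal B$ be a Borel set on which

$$
\|V^i-U^i\|\le\tfrac13\sigma T^{1/p-1}\|V^i\|\qquad\text{for all }i.
$$

Let $\zeta_t$ be independent Bernoulli variables with mean $\pi=1/(4T)$. Consider the oracle that returns $U+(\zeta_t/\pi)(V-U)$ on $\mathcal B$ and $V$ elsewhere. It satisfies Assumption 3. With probability at least $3/4$, its answers on $\mathcal B$ equal $U$ throughout the first $T$ rounds.

*Proof.* On $\mathcal B$ the noise is $(\zeta_t/\pi-1)(V-U)$, which has mean zero. Moreover,

$$\mathbb E|\zeta_t/\pi-1|^p\le2\pi^{1-p}\le(3T^{1-1/p})^p.$$

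The last claim is a union bound. ∎

The difficulty is that the mask shrinks with the gradient. To exploit it, we must stop the learners from finding any point where the gradient is small.

Here is the idea, with $\delta\approx T^{1/p-1}$. Shrink a hard fixed-point problem to diameter $\delta$, so that its vector field has size at least of order $\delta$ at every point the learners can find. This field violates variational stability, but only by about $\delta^2$. A slope of size $\delta^2$ toward a secret point at distance one repairs the violation. That slope is a $\delta$-fraction of the gradient, so Lemma 1 conceals it, and missing it costs $T\delta^2\approx T^{2/p-1}$.

The actual game needs more care. Each loss must be convex in the player's own action, and every equilibrium must be stable. A player must also be unable to remove its own mask by best-responding. Appendix D meets these requirements.

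## 4 Regret minimization with heavy-tailed feedback

**The lower bound.** Our main result is the following. The remaining proofs are in the appendix.

**Theorem 1.** Let $p\in[1,2]$, $\sigma,L,D>0$, $T\ge1$ and $d\ge10$. For every algorithm, there are a two-player game on $\mathbb R^{2d}\times\mathbb R^{2d}$ with a unique equilibrium and an oracle such that Assumptions 1–3 hold and

$$
\mathcal R_T\ \ge\ c\,LD^2\,T^{-96/d}\,\min\{T,\ \sigma^2T^{2/p-1}\}.
$$

The oracle's answer depends only on the current action profile and an independent coin.

For $p<2$, the bound grows polynomially in any fixed dimension with $d>96p/(2-p)$. For $d\ge96\log T$, the factor $T^{-96/d}$ is at least $1/e$.

**A matching algorithm.** Let $\Pi_r$ denote projection onto the centered ball of radius $r$. Set

$$
\bar L=\sqrt N L,\qquad M=3\bar LD,\qquad \gamma=\frac1{20\bar L},\qquad b=\big\lceil4\cdot10^6\,\sigma^2(NT)^{2/p-1}\big\rceil .
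$$

Divide the rounds into blocks of length $b$. In block $k$, player $i$ repeats an action $Y^i_k$ and computes the average $\bar g^i_k$ of its feedback. Starting from $X^i_1=\hat g^i_0=0$, it uses

$$
Y^i_k=X^i_k-\gamma\hat g^i_{k-1},\qquad
\hat g^i_k=\Pi_{2M}(\bar g^i_k),\qquad
X^i_{k+1}=\Pi_D\big(X^i_k-\tfrac\gamma2\hat g^i_k\big).
\tag{Batch-OG+}
$$

The update rate per round is $\gamma/(2b)$. This is therefore the learning rate separation of [6], with a ratio that grows as $T^{2/p-1}$.

**Theorem 2.** If Assumptions 1–3 hold and all players run (Batch-OG+), then

$$
\mathcal R_T\le C_N\,LD^2\min\{T,\ 1+\sigma^2T^{2/p-1}\}.
$$

**Corollary 1.** Suppose that $\sigma^2T^{2/p-1}\ge1$. Over two-player games of unrestricted dimension satisfying Assumptions 1–3, the minimax value of $\mathcal R_T$ is

$$
\Theta\big(LD^2\min\{T,\ \sigma^2T^{2/p-1}\}\big),
$$

with absolute implied constants.

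In particular, for $p=2$ and $1\le\sigma^2\le T$, the optimal dependence on the noise level is $\sigma^2$. The bounds stated in the appendix of [6] scale as $(1+\sigma^2)^2$.

## 5 Polylogarithmic regret in monotone games

Variational stability compares each action profile with an equilibrium. Monotonicity also compares the action profiles with one another, and a method with long memory can use these extra inequalities to absorb small relative errors.

Let $p>1$, and set

$$
\varepsilon=\frac1{2+\log T},\qquad \delta_0=\frac{\varepsilon^3}{700},\qquad \eta=\frac{\delta_0}{2\bar L}.
$$

Define weights $\omega_j$ by

$$\sum_{j\ge1}\omega_js^j=1-(1-s)^{1-\varepsilon}.$$

They are positive and sum to one. With $X_k^i=0$ for $k\le0$, player $i$ computes

$$
Y^i_k=\sum_{j\ge1}\omega_jX^i_{k-j},\qquad X^i_k=Y^i_k-\eta\,\hat g^i_k .
\tag{Frac}
$$

This is gradient descent with the time difference replaced by a fractional difference of order $1-\varepsilon$.

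To obtain $\hat g^i_k$, the player repeats the action $\Pi_{4D}(Y^i_k)$ for $m_0$ groups of $b_0$ rounds each, where

$$
m_0=\lceil8\log(2NT^2)\rceil,\qquad b_0=\big\lceil(96\sigma/\delta_0)^{p/(p-1)}\big\rceil .
$$

It averages the feedback within each group. It then takes as $\hat g_k^i$ the group average that needs the smallest ball around it to contain more than half of the group averages.

**Theorem 3.** Suppose that the game is monotone, Assumptions 1–3 hold with $p>1$, and all players run (Frac). Then

$$
\mathcal R_T\le C_{N,p}\,LD^2\,Q_T,\qquad\text{where}\quad Q_T=(1+\sigma)^{\frac p{p-1}}(2+\log T)^{7+\frac{3p}{p-1}} .
$$

We have not optimized the power of the logarithm.

## 6 Trajectory analysis

The same arguments determine how quickly the gradients can become small.

**Theorem 4.**

(a) The game and oracle of Theorem 1 can be chosen so that, with probability at least $1/2$,

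$$
\min_{t\le T}\|V(\mathbf x_t)\|\ge c\,LD\,T^{-72/d}\min\{1,\sigma T^{1/p-1}\}.
$$

(b) In the setting of Theorem 2, $\ \sum_{t\le T}\mathbb E\|V(\mathbf x_t)\|^2\le C_NL^2D^2(1+\sigma^2T^{2/p-1})$.

(c) In the setting of Theorem 3, $\ \sum_{t\le T}\mathbb E\|V(\mathbf x_t)\|\le C_{N,p}\,LD\,Q_T$.

Part (a) is informative even for $p=2$. The summability result [6, Theorem 4] gives a best-iterate gradient norm of order $T^{-1/2}$. Part (a) shows that no algorithm improves this dimension-free worst-case rate, for any fixed $\sigma>0$.

Part (a) also separates multiplicative noise from exact feedback in fixed dimension. With exact gradients, the method of Anagnostides, Farina, Sandholm and Zhang [9] solves variational inequalities under the Minty condition, which Assumption 2 implies. Its running time is polynomial in the dimension and in the logarithm of the inverse accuracy. Under multiplicative noise, even with bounded variance, the worst-case number of queries is at least a power of the inverse accuracy.

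## 7 Concluding remarks

In variationally stable games, the second moment in the noise model of [6] cannot be lowered without a polynomial loss in regret. In monotone games, it can be lowered to any $p>1$ at a cost that is at most polylogarithmic.

Three questions remain open.

- Our lower bound is a minimax statement, in which the game and the oracle depend on $T$. We do not know whether a single finite-dimensional game can force polynomial regret at infinitely many horizons.
- We do not know whether monotone games admit constant regret when $p<2$.
- Our upper bounds concern self-play with known parameters. We have not given adaptive versions or guarantees against adversarial opponents.

---

# Appendix

## A Prelude

Appendix B reviews related work. Appendix C constructs a vector field whose zeros are hard to find, and Appendix D uses it to prove Theorems 1 and 4(a). Appendix E proves Theorems 2 and 4(b). Appendix F proves Theorems 3 and 4(c).

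We write $[r]_0^1=\min\{1,\max\{0,r\}\}$. We also use the Euclidean von Bahr–Esseen inequality (see [26]): martingale differences satisfy

$$\mathbb E\Big\|\sum_t\xi_t\Big\|^p\le2\sum_t\mathbb E\|\xi_t\|^p\qquad\text{for }1\le p\le2.$$

Thus, if a profile $\mathbf x$ is repeated $b$ times, the average noise satisfies, conditionally on the past,

$$
\mathbb E\|\bar\xi^i\|^p\le2\sigma^pb^{1-p}\|V^i(\mathbf x)\|^p. \tag{1}
$$

## B Further Related Work

**Noise models.** Multiplicative noise was studied for cocoercive games in [10] before its treatment in [6]. Lower bounds for variational inequalities under several relaxations of bounded variance appear in [11].

For additive noise with a bounded $p$-th moment, the optimization rate $T^{1/p-1}$ is classical [12]. Clipping and median-of-means methods for heavy-tailed variational inequalities and games are analyzed in [13, 14]. Heavy-tailed noise that grows with the gradient has been studied for minimization in [15, 16]. The latter includes examples on which clipped gradient descent fails, whereas Theorem 1 concerns all algorithms.

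**Tools for the lower bound.** Hiding a zero at the end of a long tube is due to [8], with randomized and Euclidean versions in [17, 18]. Appendix C is a self-contained variant that works in every dimension $d\ge10$. Revealing random directions one at a time follows [19], and oracles that reveal information only rarely appear in [12, 20]. The new step is the game of Appendix D, which makes such a problem variationally stable by means of terms that each player's own noise conceals.

**Tools for the upper bounds.** Appendix E adapts the energy inequality of [6]. The estimator in (Frac) is the standard multivariate median of means [12, 21], and its weights are the Grünwald–Letnikov weights [22]. Summing monotonicity over pairs of times is in the spirit of Zames–Falb multipliers [23]. Anchoring [24] and recursive regularization [25] give fast gradient-norm rates for exact and additively perturbed oracles. Our analysis must tolerate relative errors and control every point that is played.

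## C A Vector Field with Hidden Zeros

Fix $\alpha\in(0,1]$ and put $h=\alpha^2/9600$. Call unit vectors $v_1,\dots,v_{m+1}\in\mathbb R^d$ *spread* if each is at distance more than $\alpha$ from the span of any five or fewer of the others. In that case,

$$
\Big\|\sum_{j\ge1}a_jv_j\Big\|\ge\alpha\max_{j\ge1}|a_j|\quad\text{whenever at most six of the }a_j\text{ are nonzero.} \tag{2}
$$

Let $v_0=0$. We define a quadratic spline $\Gamma:[0,m+\frac12]\to\mathbb R^d$ in pieces. Piece $0$ is $\Gamma(r)=(1-r)v_0+rv_1$ for $r\le\frac12$. For $1\le k\le m$ and $\lambda\in[0,1]$, piece $k$ is

$$
\Gamma(k-\tfrac12+\lambda)=\tfrac{(1-\lambda)^2}2\,v_{k-1}+\big(\tfrac12+\lambda-\lambda^2\big)v_k+\tfrac{\lambda^2}2\,v_{k+1}.
$$

The curve is $C^1$, with $\|\Gamma\|\le1$ and $\|\Gamma'\|\le2$, and $\Gamma'$ is $4$-Lipschitz. Write $\Gamma(r)=\sum_{j\ge0}\beta_j(r)v_j$ with the displayed coefficients. They satisfy

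$$\sum_j\beta_j(r)=1,\qquad \sum_jj\beta_j(r)=r,\qquad \beta_j(r)=0\ \text{ if }|j-r|>\tfrac32.$$

**Lemma 2.** Suppose that the vectors are spread.

(a) $\|\Gamma(r)-\Gamma(r')\|\ge\frac\alpha{20}\min\{1,|r-r'|\}$. In particular $\|\Gamma'\|\ge\alpha/20$, so the unit tangent $\tau=\Gamma'/\|\Gamma'\|$ is defined.

(b) For $r\ge\frac12$ and $\chi\in[0,1]$, $\ \big\|(1-\chi)\Gamma(r)+\chi\|\Gamma(r)\|\tau(r)\big\|\ge4h$.

(c) Each $z$ within distance $3h$ of the curve has a unique nearest point $P(z)$ on it. On this set, $P$ is $2$-Lipschitz, and the unit tangent at $P(z)$ is $(1/h)$-Lipschitz in $z$.

*Proof.* (a) Let $a_j=\beta_j(r)-\beta_j(r')$, and let $j_0$ be the smallest index in its support. Then $r-r'=\sum_j(j-j_0)a_j$. This sum has at most five nonzero terms, and each has $j\ge1$ and $j-j_0\le|r-r'|+3$. Hence

$$\max_{j\ge1}|a_j|\ge\frac{|r-r'|}{5(|r-r'|+3)}\ge\frac{\min\{1,|r-r'|\}}{20},$$

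and (2) applies.

(b) Let $r$ lie in piece $k\ge1$. For $\lambda_1,\lambda_2\ge0$, put $a_j=\lambda_1\beta_j(r)+\lambda_2\beta_j'(r)$. Then

$$a_k+2a_{k+1}=\lambda_1(r-k+1)+\lambda_2\ge\lambda_1/2+\lambda_2.$$

By (2), $\|\lambda_1\Gamma+\lambda_2\Gamma'\|\ge\alpha(\lambda_1/6+\lambda_2/3)$. In particular $\|\Gamma\|\ge\alpha/6$. Taking $\lambda_1=1-\chi$ and $\lambda_2=\chi\|\Gamma\|/\|\Gamma'\|\ge\chi\alpha/12$ gives the lower bound $\alpha^2/36\ge4h$.

(c) Let $\Gamma(r)$ and $\Gamma(r')$ be nearest points to $z$ and $z'$, and put $\Delta=\Gamma(r')-\Gamma(r)$. First-order optimality gives $(r'-r)\langle z-\Gamma(r),\Gamma'(r)\rangle\le0$. Using Taylor's formula, the bound $\|\Delta\|\le2$, and then (a), we obtain

$$
\langle z-\Gamma(r),\Delta\rangle\le6h\min\{1,|r-r'|\}^2\le\tfrac14\|\Delta\|^2 .
$$

Likewise $\langle z'-\Gamma(r'),-\Delta\rangle\le\frac14\|\Delta\|^2$. Adding the two inequalities yields $\|\Delta\|\le2\|z-z'\|$, which also proves uniqueness. Finally,

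$$\|\tau(r)-\tau(r')\|\le\frac{160}\alpha\min\{1,|r-r'|\}\le\frac{3200}{\alpha^2}\|\Delta\|\le\frac{\|z-z'\|}h.\qquad∎$$

Let $s$ be the distance from $z$ to the curve, and set $\chi_1=[2-s/h]_0^1$ and $\chi_2=[3-s/h]_0^1$. Define $W_m(z)=z$ if $s\ge3h$. Otherwise, with $P=P(z)$ and $\tau$ the unit tangent at $P$, define

$$
W_m(z)=z+\chi_2\big(\|P\|\tau-P\big)-2\chi_1\tau .
$$

If $v_1,\dots,v_{m+1}$ are not spread, let $W_m$ be the identity. In either case, $W_m$ depends only on these vectors.

**Lemma 3.** Suppose that the vectors are spread.

(a) $\|W_m(z)-z\|\le4$, and $W_m$ is $(C/h)$-Lipschitz.

(b) If $k<m$ and $z$ is at distance more than $3h$ from pieces $k+1,\dots,m$, then $W_m(z)=W_k(z)$ and $\|W_m(z)\|\ge h$.

*Proof.* (a) We have $\|W_m(z)-z\|\le4\chi_2$. This proves the first claim, and it proves the Lipschitz bound when one of the two points has $s\ge3h$. When both have $s<3h$, apply Lemma 2(c) to the products of bounded Lipschitz functions in the definition.

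(b) Deleting pieces farther than $3h$ from $z$ does not change the value at $z$. This proves the equality. For the inequality, note that $\|z\|\ge s$ because the curve contains the origin. This settles the case $s\ge3h$. In the other cases, put $n=z-P$.

If $2h\le s<3h$, then $\chi_1=0$. On piece $0$ we have $\|P\|\tau=P$, so $W_m(z)=z$. On the other pieces,

$$W_m(z)=n+(1-\chi_2)P+\chi_2\|P\|\tau,$$

which has norm at least $4h-3h=h$ by Lemma 2(b).

If $s<2h$, then $W_m(z)=n+(\|P\|-2\chi_1)\tau$. By hypothesis, $P$ is not the final endpoint of the curve. So either $n\perp\tau$, or else $P=0$ and $\langle n,\tau\rangle\le0$. In both cases,

$$\|W_m(z)\|^2\ge s^2+(\|P\|-2\chi_1)^2.$$

The first term is at least $h^2$ if $s\ge h$, and the second is at least $1$ if $s\le h$. ∎

## D Proof of the Lower Bounds

### D.1 The game

We build the game at a convenient scale and rescale it at the end. Set $\alpha=T^{-12/d}/16$ and $h=\alpha^2/9600$, and let

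$$
\delta=\frac{\min\{1,\sigma T^{1/p-1}\}}{42},\qquad \rho=\frac{\delta\alpha^2}{15},\qquad \mu=\frac{\rho h}3,\qquad R=\frac{30}h .
$$

Fix spread vectors $v_1,\dots,v_{T+2}$ and a secret unit vector $u\in\mathbb R^d$. Write $W=W_{T+1}$.

Let $H(a)=\sqrt{1+\|a\|^2}-1$. This function is convex, both $H$ and $\nabla H$ are $1$-Lipschitz, and

$$\langle\nabla H(a),a\rangle\ge H(a)\ge\tfrac13\min\{\|a\|^2,1\}.$$

Let $\phi$ be the convex nondecreasing function with $\phi(0)=0$ and $\phi'(r)=[r-1]_0^1$.

Player 1 chooses $(x,y)$ and player 2 chooses $(z,w)$, with all four vectors in $\mathbb R^d$. Define

$$
\theta=\min\Big\{1,\frac{\|w-u\|^2}{\alpha^2}\Big\},\qquad G=z+\theta\big(\rho W(z/\rho)-z\big),\qquad q=x+\frac G\mu .
$$

Note that $\theta$ and $G$ depend only on the action of player 2. The losses are

$$
\begin{aligned}
\ell^1&=\langle G,x\rangle+\frac\mu2\|x\|^2+\frac12(\|y\|-1)_+^2+\mu\theta\,\phi\big(H(q)+\delta H(y-u)\big)+(\mu-\|G\|)_+H(y-u),\\
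\ell^2&=-\langle x,z\rangle+\Big(\delta\min\{\|x\|,R\}+(\alpha-\|y-u\|)_+\Big)H(w-u).
\end{aligned}
$$

The term with $\phi$ carries the slope that causes regret, and it switches off when player 1 best-responds. The term with $\delta$ in $\ell^2$ restores variational stability. The two remaining terms involving $u$ remove spurious equilibria.

Put $\kappa=\phi'(H(q)+\delta H(y-u))\in[0,1]$ and $J(y)=y-\Pi_1(y)$. The gradients $V^1=(V_x,V_y)$ and $V^2=(V_z,V_w)$ are

$$
\begin{aligned}
V_x&=\mu q+\mu\theta\kappa\nabla H(q), &
V_y&=J(y)+\big(\mu\delta\theta\kappa+(\mu-\|G\|)_+\big)\nabla H(y-u),\\
V_z&=-x, &
V_w&=\big(\delta\min\{\|x\|,R\}+(\alpha-\|y-u\|)_+\big)\nabla H(w-u).
\end{aligned}
$$

The parameters were chosen so that

$$
\frac\mu2\|x\|^2+\delta\min\{\|x\|,R\}H(w-u)\ \ge\ 5\rho\theta\|x\|\ \ge\ |\langle G-z,x\rangle|+\mu\theta\|x\|. \tag{3}
$$

For $\|x\|\le R$, the first inequality follows from $\delta H(w-u)\ge\delta\alpha^2\theta/3=5\rho\theta$. For $\|x\|\ge R$, it follows from $\mu R/2=5\rho$. The second inequality uses $\|G-z\|\le4\rho\theta$ and $\mu\le\rho$.

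**Lemma 4.** The game satisfies Assumption 1 with constant $L_0=C/h$. Its only equilibrium is $\mathbf x_\star=(0,u;0,u)$, and it is variationally stable.

*Proof.* Each term of each loss is convex in the player's own action.

By Lemma 3(a) and $\rho\le\alpha$, the map $G$ is $O(1/h)$-Lipschitz. Hence so are $\mu q$, $\mu\nabla H(q)$ and $\mu\kappa$. The maps $\theta$ and $J$ are also $O(1/h)$-Lipschitz, and the factors $\theta$, $\kappa$ and $\nabla H$ are bounded by one. The scalar factor in $V_w$ is $2$-Lipschitz and bounded by $R+1$. All four gradients are therefore $O(1/h)$-Lipschitz.

Substitution gives $V(\mathbf x_\star)=0$. Conversely, suppose that $V=0$. Then $V_z=0$ gives $x=0$. Since $V_x$ is a positive multiple of $q$, we get $q=0$ and hence $G=0$. As $\langle J(y),y-u\rangle\ge0$, it follows that $0=\langle V_y,y-u\rangle\ge\mu H(y-u)$, so $y=u$. Now $V_w=\alpha\nabla H(w-u)$ forces $w=u$. Thus $\theta=0$ and $z=G=0$.

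Finally, $\langle V_y,y-u\rangle\ge0$ everywhere. Therefore

$$
\langle V(\mathbf x),\mathbf x-\mathbf x_\star\rangle\ge\langle G-z,x\rangle+\mu\|x\|^2-\mu\theta\|x\|+\delta\min\{\|x\|,R\}H(w-u),
$$

and the right side is nonnegative by (3). ∎

### D.2 Profiles that reveal nothing

Call a profile *blind* if

$$\|y-u\|\ge\alpha,\qquad\|w-u\|\ge\alpha,\qquad\|W(z/\rho)\|\ge h.$$

At a blind profile we have $\theta=1$, $G=\rho W(z/\rho)$ and $\|G\|\ge3\mu$.

Define a decoy field $U$, which does not depend on $u$. With $\tilde q=x+\rho W(z/\rho)/\mu$, let

$$
U_x=\mu\tilde q+\mu\phi'(H(\tilde q))\nabla H(\tilde q),\qquad U_y=J(y),\qquad U_z=-x,\qquad U_w=0 .
$$

Let $\operatorname{gap}(\mathbf x)=\sum_{i=1}^2[\ell^i(\mathbf x)-\ell^i(x^i_\star,\mathbf x^{-i})]$ be the players' total regret in one round against $\mathbf x_\star$.

**Lemma 5.** The gap is nonnegative everywhere. At every blind profile:

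(a) $\operatorname{gap}(\mathbf x)\ge\mu\delta\alpha^2/3$;

(b) $\|V(\mathbf x)\|\ge\mu$;

(c) $\|V^i-U^i\|\le14\delta\|V^i\|$ for $i=1,2$.

*Proof.* We have $\ell^1(0,u;z,w)=\mu\theta\phi(H(G/\mu))$ and $\ell^2(x,y;0,u)=0$. Let $\kappa_0=\phi'(H(G/\mu))$. Since $\phi$ is convex and $H$ is $1$-Lipschitz,

$$
\phi\big(H(q)+\delta H(y-u)\big)-\phi\big(H(G/\mu)\big)\ge-\|x\|+\kappa_0\delta H(y-u).
$$

Dropping nonnegative terms and applying (3) gives

$$\operatorname{gap}(\mathbf x)\ge\mu\delta\theta\kappa_0H(y-u)\ge0.$$

Now let the profile be blind, so that $\tilde q=q$.

(a) Here $H(G/\mu)\ge\sqrt{10}-1>2$, so $\kappa_0=1$. Also $\theta=1$ and $H(y-u)\ge\alpha^2/3$.

(b) We have $\|q\|+\|x\|\ge\|G\|/\mu\ge3$ and $\|V\|\ge\max\{\mu\|q\|,\|x\|\}$. The claim follows because $\mu\le1$.

(c) For player 2, $\|V^2-U^2\|\le\delta\|x\|\le\delta\|V^2\|$.

For player 1, if $\kappa=0$ then also $\phi'(H(q))=0$, and so $V^1=U^1$. Suppose that $\kappa>0$. Since $\|y-u\|\le2+\|J(y)\|$, we have $\|q\|+\delta(2+\|J(y)\|)>1$. As $\delta\le1/4$, this gives $1<2\|q\|+\|J(y)\|/2$. Using that $\phi'$ is $1$-Lipschitz, we obtain

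$$
\|V^1-U^1\|\le\mu\delta\big(\|y-u\|+1\big)\le\mu\delta\big(3+\|J(y)\|\big)\le\delta\big(6\mu\|q\|+\tfrac52\mu\|J(y)\|\big)\le7\delta\|U^1\|.
$$

Since $7\delta\le1/2$, it follows that $\|U^1\|\le2\|V^1\|$. This proves (c). ∎

By Lemma 5(c) and the choice of $\delta$, Lemma 1 applies with $\mathcal B$ the set of blind profiles. We equip the game with that oracle.

### D.3 Every algorithm stays blind

Let $v$ be uniform on the unit sphere of $\mathbb R^d$, and let $E$ be a fixed subspace of dimension at most five. We claim that

$$
\mathbb P\big(\operatorname{dist}(v,E)\le\alpha\big)\le2^{d/2}\alpha^{d-5}\le(2\alpha)^{d/2}\le8^{-5}T^{-6}. \tag{4}
$$

We may assume that $\dim E=5$. Write $B^k$ for the unit ball of $\mathbb R^k$. The sector of $B^d$ generated by the event lies in $B^5\times\alpha B^{d-5}$, and $B^5\times B^{d-5}\subset\sqrt2B^d$. Comparing volumes gives the first inequality. The other two use $d\ge10$.

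**Lemma 6.** For every algorithm, there are spread vectors $v_1,\dots,v_{T+2}$ and a unit vector $u$ such that, with probability at least $1/2$, all of $\mathbf x_1,\dots,\mathbf x_T$ are blind.

*Proof.* Draw $u,v_1,\dots,v_{T+2}$ independently and uniformly from the sphere. Consider an auxiliary run of the algorithm with the same seed. In this run, the query $\tilde{\mathbf x}_t=(\tilde x_t,\tilde y_t;\tilde z_t,\tilde w_t)$ is answered by the decoy field built from $W_t$ in place of $W$. Then $\tilde{\mathbf x}_t$ is a function of the seed and $v_1,\dots,v_t$.

Consider the following bad events.

1. The vectors $v_1,\dots,v_{T+2}$ are not spread.
2. For some $1\le t<k\le T+1$, the vector $v_k$ is within distance $\alpha$ of $\operatorname{span}(\tilde z_t,v_{k-1},v_{k+1})$.
3. For some $t\le T$, the vector $u$ is within distance $\alpha$ of $\operatorname{span}(\tilde y_t,\tilde w_t)$.

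Together they form a union of at most $(T+2)^6+T^2+T\le731T^6$ events. In each of these, a uniform unit vector lies near an independent subspace of dimension at most five. By (4), the total probability is less than $1/4$.

Suppose that no bad event occurs. On piece $k$, the coefficient of $v_k$ is at least $1/2$. If $\tilde z_t/\rho$ were within $3h$ of a piece $k>t$, then $v_k$ would be within $6h\le\alpha$ of the subspace in event 2. This is excluded, so Lemma 3(b) gives

$$W(\tilde z_t/\rho)=W_t(\tilde z_t/\rho),\qquad\|W(\tilde z_t/\rho)\|\ge h.$$

Since event 3 also fails, every $\tilde{\mathbf x}_t$ is blind and receives the answer $U(\tilde{\mathbf x}_t)$.

If in addition $\zeta_1=\dots=\zeta_T=0$, the true oracle gives the same answers, and the two runs coincide by induction. So with probability at least $1/2$, the vectors are spread and the true run is blind. Averaging over the vectors yields a choice with the stated property. ∎

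**Proof of Theorems 1 and 4(a).** Replace each loss by $\frac{LD^2}{2L_0}\ell^i(\sqrt2\,\mathbf x/D)$, and rescale the oracle accordingly. Assumptions 1–3 then hold with the given $L,D,\sigma$. The rescaling does not depend on the hidden vectors, so Lemma 6 still applies.

The sum of the two regrets against $\mathbf x_\star$ is the sum of the gaps, which is always nonnegative. By Lemmas 5(a) and 6,

$$
2\mathcal R_T\ge\frac{LD^2}{2L_0}\cdot\frac T2\cdot\frac{\mu\delta\alpha^2}3\ge c\,LD^2\,\alpha^8\,T\delta^2 .
$$

On the event of Lemma 6, Lemma 5(b) gives

$$\|V(\mathbf x_t)\|\ge\frac{LD\mu}{\sqrt2L_0}\ge c\,LD\,\alpha^6\delta\qquad\text{for all }t\le T.$$

Substituting the values of $\alpha$ and $\delta$ proves both statements. ∎

## E Regret Analysis in Variationally Stable Games

**Proof of Theorems 2 and 4(b).** Every played action satisfies $\|Y^i_k\|\le D+2\gamma M\le2D$, so $\|V^i(Y_k)\|\le M$. Each round therefore costs at most $3DM$ in regret, which proves the bound that is linear in $T$. An incomplete last block contributes at most $3DMb$ to the regret and at most $NM^2b$ to the sum of squared gradient norms.

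It remains to treat the $K=\lfloor T/b\rfloor$ complete blocks, and we may assume that $K\ge1$. Sums over $k$ run from $1$ to $K$, and $\mathbb E_k$ conditions on the start of block $k$. Put $V_k=V(Y_k)$, $e_k=\hat g_k-V_k$ and $\nu=2\sigma^pb^{1-p}$. Define

$$
A^2=\sum_k\mathbb E\|\hat g_k\|^2,\qquad S=\sum_k\mathbb E\|V_k\|^2,\qquad Z=\nu M^{2-p}\sum_{k,i}\mathbb E\|V^i_k\|^p .
$$

*Step 1: estimation errors.* Let $\bar\xi^i_k=\bar g^i_k-V^i_k$. Since $\|V_k^i\|\le M$, clipping gives

$$\|e^i_k\|\le\min\{\|\bar\xi^i_k\|,3M\},\qquad \|e^i_k-\bar\xi^i_k\|\le(\|\bar\xi^i_k\|-M)_+\le M^{1-p}\|\bar\xi^i_k\|^p.$$

By (1),

$$
\sum_k\mathbb E\|e_k\|^2\le3Z,\qquad \sum_{k,i}\mathbb E\|\mathbb E_ke^i_k\|\le Z/M. \tag{5}
$$

The choice of $b$ ensures that

$$\nu(NK)^{1-p/2}\le2\sigma^p(NT)^{1-p/2}b^{-p/2}\le10^{-3}.$$

Hölder's inequality then gives $Z\le10^{-3}M^{2-p}S^{p/2}\le10^{-3}(M^2+S)$. Since $S\le2A^2+6Z$, we conclude that

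$$
Z\le(M^2+2A^2)/994. \tag{6}
$$

*Step 2: variation of the estimates.* We have $\|V_1\|\le\bar LD=M/3$. For $k\ge2$,

$$\|V_k-V_{k-1}\|\le\bar L\gamma\big(\tfrac32\|\hat g_{k-1}\|+\|\hat g_{k-2}\|\big).$$

The triangle inequality in $L^2$ and (5) yield

$$
\sum_k\mathbb E\|\hat g_k-\hat g_{k-1}\|^2\le\Big(\frac M3+\frac A8+2\sqrt{3Z}\Big)^2\le\frac{M^2}3+\frac{3A^2}{64}+36Z. \tag{7}
$$

*Step 3: energy inequality.* For $\|a^i\|\le D$, nonexpansiveness of the projection gives

$$
\langle\hat g^i_k,X^i_k-a^i\rangle\le\frac{\|X^i_k-a^i\|^2-\|X^i_{k+1}-a^i\|^2}\gamma+\frac\gamma4\|\hat g^i_k\|^2 .
$$

The extrapolation step satisfies

$$
\langle\hat g^i_k,Y^i_k-X^i_k\rangle=-\gamma\langle\hat g_k^i,\hat g_{k-1}^i\rangle\le\frac\gamma2\|\hat g^i_k-\hat g^i_{k-1}\|^2-\frac\gamma2\|\hat g^i_k\|^2 .
$$

Add these inequalities, sum over $k$, and take expectations. Using $\|Y_k^i-a^i\|\le3D$, we obtain

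$$
\sum_k\mathbb E\langle V^i_k,Y^i_k-a^i\rangle\le\frac{\|a^i\|^2}\gamma-\frac\gamma4\sum_k\mathbb E\|\hat g^i_k\|^2+E^i, \tag{8}
$$

where

$$E^i=\frac\gamma2\sum_k\mathbb E\|\hat g^i_k-\hat g^i_{k-1}\|^2+3D\sum_k\mathbb E\|\mathbb E_ke^i_k\|\ge0.$$

Since $3D/M=20\gamma$, inequalities (5)–(7) give

$$
\sum_iE^i\le\gamma\Big(\frac{M^2}6+\frac{3A^2}{128}+38Z\Big)\le\gamma\Big(M^2+\frac{A^2}8\Big).
$$

*Step 4: conclusion.* Take $a^i=x^i_\star$ in (8) for an equilibrium with $\|\mathbf x_\star\|\le D$, and sum over $i$. The left side is nonnegative by Assumption 2. Hence

$$A^2/8\le D^2/\gamma^2+M^2\le46M^2.$$

It follows that $S=O(M^2)$, and that the right side of (8) is $O(\gamma M^2)=O(\bar LD^2)$ for every $i$ and $a^i$. By convexity, the expected regret over the complete blocks is at most $b$ times the left side of (8). The expected sum of squared gradient norms over these blocks is $bS$. Substituting the value of $b$ completes the proof. ∎

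## F Regret Analysis in Monotone Games

The main step is a deterministic estimate for (Frac).

**Lemma 7.** Let the game be monotone and satisfy Assumptions 1 and 2. Suppose that $K\le T$ and that the iterates of (Frac) satisfy

$$\|V(X_k)-\hat g_k\|\le\delta_0\|\hat g_k\|\qquad\text{for }1\le k\le K.$$

Then $\|X_k\|\le4D$ for $k\le K$, and

$$\Sigma:=\eta\sum_{k=1}^K\|\hat g_k\|\le1344\,D\,\varepsilon^{-3}.$$

*Proof.* *Step 1: a bounded continuation.* For the analysis, continue the recursion beyond $K$ with $\hat g_k=V(X_k)$. Each of these implicit steps has a solution because $\eta\bar L<1$. Let $\mathbf x_\star$ be an equilibrium of norm at most $D$. For every $k\ge1$, monotonicity gives

$$
\|X_k-\mathbf x_\star\|\le\|X_k+\eta V(X_k)-\mathbf x_\star\|\le\|Y_k-\mathbf x_\star\|+\eta\|V(X_k)-\hat g_k\|.
$$

The point $Y_k$ is a convex combination of earlier iterates. By induction,

$$
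R_*:=\sup_k\|X_k\|\le2D+\delta_0\Sigma. \tag{9}
$$

*Step 2: the fractional difference.* We work with square-summable vector sequences indexed by $\mathbb Z$. Let $(\mathsf Sf)_k=f_{k-1}$ be the shift, and define

$$\mathsf A=I-\sum_{j\ge1}\omega_j\mathsf S^j,\qquad \Lambda=\tfrac12(\mathsf A+\mathsf A^*).$$

The Fourier symbol of $\mathsf A$ is $(1-e^{-i\vartheta})^{1-\varepsilon}$, whose argument is at most $(1-\varepsilon)\pi/2$ in absolute value. The symbol of $\Lambda$ is its real part. Parseval's identity therefore gives, for every such sequence $F$,

$$
\langle\mathsf AF,\Lambda F\rangle=\|\Lambda F\|^2,\qquad\|\Lambda F\|\ge\sin(\varepsilon\pi/2)\|\mathsf AF\|\ge\varepsilon\|\mathsf AF\|. \tag{10}
$$

*Step 3: localization in time.* Fix $1\le n\le T$. Let $\chi$ be the piecewise linear sequence that equals $1$ on $[n,2n]$ and vanishes outside $(0,3n)$. Then $\|\chi-\mathsf S\chi\|^2=2/n$, and $\|\chi-\mathsf S^j\chi\|^2\le2\|\chi\|^2\le6n$. Hence

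$$\|\chi-\mathsf S^j\chi\|\le\sqrt{6/n}\,\min\{j,n\}.$$

The number $\sum_j\omega_j\min\{j,n\}$ is the coefficient of $s^{n-1}$ in $(1-s)^{-1-\varepsilon}$. This coefficient equals $\prod_{l=1}^{n-1}(1+\varepsilon/l)$, which is at most $\exp(\varepsilon(1+\log n))\le\exp(1)$. Therefore

$$
\sum_j\omega_j\|\chi-\mathsf S^j\chi\|\le7/\sqrt n. \tag{11}
$$

Define finitely supported sequences by

$$F_k=\chi_kX_k,\qquad f_k=\eta\chi_k\hat g_k,\qquad e_k=\eta\chi_k(V(X_k)-\hat g_k).$$

Then $\|e\|\le\delta_0\|f\|$. Also define

$$r_k=\sum_j\omega_j(\chi_k-\chi_{k-j})X_{k-j},\qquad r'_k=(\Lambda\chi)_kX_k.$$

By (11), both $\|r\|$ and $\|r'\|$ are at most $B:=7R_*/\sqrt n$. The recursion (Frac) gives $\mathsf AF=r-f$.

*Step 4: monotonicity between pairs of times.* We have

$$(\Lambda F-r')_k=\frac12\sum_{l\ne k}\omega_{|k-l|}\chi_l(X_k-X_l).$$

Symmetrizing in $k$ and $l$ gives

$$
\langle f+e,\Lambda F-r'\rangle=\frac\eta2\sum_{l<k}\omega_{k-l}\chi_k\chi_l\,\langle V(X_k)-V(X_l),X_k-X_l\rangle\ge0 .
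$$

Combining this with the identity in (10), we get

$$
\begin{aligned}
\|\Lambda F\|^2=\langle r-f,\Lambda F\rangle&\le\langle r+e,\Lambda F\rangle-\langle f+e,r'\rangle\\
&\le(B+\delta_0\|f\|)\|\Lambda F\|+2B\|f\| .
\end{aligned}
$$

Solving this quadratic inequality and using the second part of (10) yields

$$
\varepsilon(\|f\|-B)\le\|\Lambda F\|\le B+\delta_0\|f\|+\sqrt{2B\|f\|}.
$$

Since $\delta_0\le\varepsilon/2$, we obtain $\frac\varepsilon2\|f\|\le2B+\sqrt{2B\|f\|}$. This forces $\|f\|\le32B/\varepsilon^2$. By the Cauchy–Schwarz inequality,

$$
\eta\sum_{k=n}^{2n-1}\|\hat g_k\|\le\sqrt n\,\|f\|\le224R_*\varepsilon^{-2}.
$$

*Step 5: conclusion.* Sum this bound over the powers of two $n\le K$. There are at most $3/(2\varepsilon)$ of them, so $\Sigma\le336R_*\varepsilon^{-3}$. Then (9) gives $R_*\le2D+R_*/2$, and both claims follow. ∎

**Proof of Theorems 3 and 4(c).** Consider one player's estimate in one complete block, and let $V^i$ be its gradient at the profile played. By (1), Markov's inequality and the choice of $b_0$, each group average is within $\frac{\delta_0}{12}\|V^i\|$ of $V^i$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the group averages are this accurate, except with probability $\exp(-m_0/8)$.

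When this holds, the selected ball has radius at most $\frac{\delta_0}6\|V^i\|$ and contains an accurate average. Hence $\|\hat g^i_k-V^i\|\le\frac{\delta_0}4\|V^i\|$. Let $\mathcal E$ be the event that this inequality holds for all players and all complete blocks. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$.

On $\mathcal E$, we show by induction that the projection $\Pi_{4D}$ is inactive and that the hypothesis of Lemma 7 holds. Suppose that this is true before block $k$. Lemma 7 gives $\|Y_k\|\le4D$, so $Y_k$ itself is played. If the block is complete, the accuracy of the estimates gives $\|V(Y_k)\|\le\frac43\|\hat g_k\|$, and

$$
\|V(X_k)-\hat g_k\|\le\bar L\eta\|\hat g_k\|+\tfrac{\delta_0}3\|\hat g_k\|\le\delta_0\|\hat g_k\|.
$$

This completes the induction. On $\mathcal E$ we therefore have

$$
\sum_{t\le T}\|V(\mathbf x_t)\|\le m_0b_0\Big(\frac{4\Sigma}{3\eta}+5\bar LD\Big)\le C\,m_0b_0\,\bar LD\,\varepsilon^{-6},
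$$

where the term $5\bar LD$ accounts for an incomplete last block.

Outside $\mathcal E$, the projection keeps $\|V(\mathbf x_t)\|\le C_NLD$. That event thus contributes at most $C_NLD$ to the expected sum. Substituting $m_0$ and $b_0$ proves Theorem 4(c).

Finally, convexity gives $\operatorname{Reg}^i_T(a^i)\le5D\sum_{t\le T}\|V(\mathbf x_t)\|$ whenever $\|a^i\|\le D$. This proves Theorem 3. ∎
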